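\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\ba}{\mathbf a}
\newcommand{\bF}{\mathbf F}
\newcommand{\by}{\mathbf y}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\Call}{\mathrm{Call}}
\newcommand{\Pack}{\mathrm{Pack}}

\title{Distributed Lossless Compression with Computational Security Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated finite memoryless sources are compressed by a fixed number of separate encoders for receivers with side information. Each eavesdropper taps a subset of the links and has side information of her own. The encoders do not communicate, and there is no shared key, public key or common random string. We determine the compression-equivocation rate region for polynomial-time codes and polynomial-size eavesdroppers, assuming indistinguishability obfuscation, one-way permutations and non-interactive witness-indistinguishable proofs. Equivocation is measured by the pseudoentropy of all but $o(N)$ of the $N$ source symbols. A finite sequence of linear feasibility tests identifies, for each eavesdropper, a set of \emph{exposed} sources. Every reliable efficient code reveals these to her in full. Conversely, throughout the Slepian-Wolf region, there are codes that reveal nothing further about the first $N-\sqrt N$ symbols. If the source probabilities are rational, the code need not depend on the tapped links or on the eavesdroppers' statistics.
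\end{abstract}

\section{Introduction}

Sensors that observe related phenomena can compress their readings separately without any loss in total rate \cite{SW}. When the readings are private and some links can be overheard, one would like the same correlation to protect them. G\"und\"uz, Erkip and Poor \cite{GEP} asked for the limits of such protection against an adversary who taps some of the links and holds a correlated observation. They treated two encoders and one tapped link, with a computationally unbounded adversary. Here we answer the question for any fixed number of encoders and any set of tapped links, with a computationally bounded adversary and under cryptographic assumptions.

In our model each encoder sends one message to a receiver Bob, who must recover all the sources. The eavesdropper Eve has a simple attack. Suppose that, for some set $S$ of tapped encoders, she can fabricate the other sources and Bob's side information so that they have the correct joint distribution with the true sources in $S$. She then encodes her fabricated sources, runs Bob's decoder, and learns the sources in $S$. This improves her side information, so she tries again. We show that, assuming indistinguishability obfuscation (iO), one-way permutations and non-interactive witness-indistinguishable (NIWI) proofs, an efficient Eve can be held to what this attack gives her, except on a vanishing fraction of the symbols. No compression rate is lost.

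For an unbounded Eve, the single-encoder problem is solved in \cite{PR,GEP}. The region for the two-encoder model of \cite{GEP} was found by Villard and Piantanida \cite{VP}. Models in which Eve may tap either of two links appear in \cite{LK,SSA}. We know of no general characterization for several simultaneously tapped links. As in the wiretap channel \cite{CK}, no secrecy is possible when Eve's observation is less noisy than all that Bob obtains privately.

Ishai, Korb, Lou and Sahai \cite{IKLS} showed that the less noisy condition ceases to be the barrier when Eve is efficient. With ideal obfuscation, wiretap coding is possible unless Bob's channel is a degraded version of Eve's: the sender obfuscates a program that releases the message on inputs that look like Bob's observation. Ishai, Jain, Lou, Sahai and Zhandry \cite{IJLSZ} obtained this for binary-input channels from iO and injective pseudorandom generators. Both works have one sender, and with one tapped link our criterion reduces to theirs.

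Several tapped links raise a different problem. Bob's advantage may lie only in the joint behavior of sources that no single encoder sees, so that he needs each message in order to open the others. Section \ref{s:two} gives an example. The messages must then carry out a joint test, although they were prepared independently and Eve may replace any of them by her own. This resembles non-interactive secure computation, for which \cite{HIJKSY} uses a public-key infrastructure and a common random string. We use no setup.

We borrow several ideas. The obfuscated statistical test is from \cite{IKLS}. Replacing it, in the proof, by an equivalent program that list-decodes with the help of Eve's observation is from \cite{IJLSZ}. Hiding a polynomial among decoys recalls the fuzzy vault \cite{JS}. Certifying two out of three obfuscations is from \cite{BGJS}. Our condition on a single set $S$ is an instance of the simulatability condition of Maurer and Wolf \cite{MW}. To our knowledge, the iterated criterion is new, as is the construction that attains it, in which nested programs query one another on a fixed family of lists.

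Section \ref{s:model} gives the model and Section \ref{s:main} the main result. Section \ref{s:two} examines two tapped links. Section \ref{s:multi} treats multiple receivers and unknown eavesdroppers. The longer proofs are in the appendices.

\section{System Model}\label{s:model}

Encoder $i\in\mathcal M=\{1,\dots,m\}$ observes $A_i^N$. We write $A_S=(A_i)_{i\in S}$, $A=A_{\mathcal M}$ and $S^c=\mathcal M\setminus S$. Receiver $k\in\{1,\dots,K\}$ observes $B_k^N$. Eavesdropper $g\in\{1,\dots,G\}$ observes $E_g^N$, taps the links in $T_g\subseteq\mathcal M$, and is interested in the sources in $I_g\subseteq\mathcal M$. The eavesdroppers are passive and do not cooperate. The observations are i.i.d.\ over time on finite alphabets. Their distribution and $m,K,G$ are fixed as $N\to\infty$. Logarithms are binary.

Encoder $i$ maps $A_i^N$ and its private coins to a binary string $J_i$ of fixed length. Every receiver gets all the messages and estimates $A^N$. Let $P_e^N$ be the probability that some receiver errs. The view of eavesdropper $g$ is $V_g=(J_{T_g},E_g^N)$. A code, meaning a sequence indexed by $N$, is \emph{efficient} if its encoders and decoders run in probabilistic polynomial time. All algorithms are public.

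We write $X\approx Y$ if every polynomial-size circuit family distinguishes the sequences $X$ and $Y$ with negligible advantage, that is, advantage eventually smaller than any inverse polynomial.

\begin{defn}\label{d:ach}
A nonnegative tuple $(R_1,\dots,R_m,\Delta_1,\dots,\Delta_G)$ is \emph{achievable} if for every $\epsilon>0$ there are an efficient code with $P_e^N\to0$, integers $N'=N-o(N)$ with $N'\le N$, and random variables $\tilde V_g$ such that
\begin{equation}\label{e:ind}
(A^{N'},V_g)\approx(A^{N'},\tilde V_g)
\end{equation}
and, for large $N$, $|J_i|\le N(R_i+\epsilon)$ and $H(A_{I_g}^{N'}|\tilde V_g)\ge N(\Delta_g-\epsilon)$ for all $i$ and $g$. The set of achievable tuples is $\mathcal R$.
\end{defn}

This is a conditional form of pseudoentropy \cite{HILL}. Without the computational restrictions it gives the usual equivocation rate, which is unaffected by omitting $o(N)$ symbols. With them the omission matters, as we explain after Corollary \ref{c:gep}.

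\begin{asm}\label{a}
The following exist, with security parameter $\lambda$ and against polynomial-size circuits.
\begin{enumerate}
\item \emph{Indistinguishability obfuscation} \cite{BGI}: a probabilistic polynomial-time map $\mathcal O$ on circuits such that $\mathcal O(C)$ always computes the same function as $C$, and $\mathcal O(C)\approx\mathcal O(C')$ whenever $C$ and $C'$ have the same polynomial size and compute the same function.
\item \emph{One-way permutations} $\pi$ of $\{0,1\}^\lambda$.
\item \emph{NIWI proofs} for every NP relation: an efficient prover and a deterministic efficient verifier, without setup, such that honest proofs are always accepted, no proof of a false statement is accepted, and proofs made from two witnesses of the same statement are indistinguishable.
\end{enumerate}
\end{asm}

The first primitive is constructed from well-studied assumptions in \cite{JLS}, and the third from the decisional linear assumption in \cite{GOS}. For even $\lambda$ we may assume that $\pi$ has a hard-core bit $h$, so that $(\pi(r),h(r))$ is indistinguishable from uniform for uniform $r$ \cite{GL}. Pseudorandom generators of any polynomial stretch also exist \cite{HILL}.

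\section{Secure Distributed Compression}\label{s:main}

\begin{defn}
Let $Z$ be a finite random variable jointly distributed with $A$. A nonempty set $S\subseteq\mathcal M$ is \emph{simulable from $Z$} if there are a receiver $k$ and a channel $\kappa$ such that
\begin{equation}\label{e:sim}
\sum_z p_{A_SZ}(a_S,z)\,\kappa(a_{S^c},b\,|\,z)=p_{AB_k}(a,b)\quad\text{for all }a,b.
\end{equation}
\end{defn}

For each $k$ this is a linear feasibility problem. It says that $(A_{S^c},B_k)$ is a stochastically degraded version of $Z$ with respect to $A_S$.

\begin{defn}\label{d:exp}
The \emph{exposed set} of an eavesdropper $(T,E)$ is obtained as follows. Start with $L=\emptyset$. While some nonempty $S\subseteq T\setminus L$ is simulable from $(E,A_L)$, replace $L$ by $L\cup S$.
\end{defn}

The result does not depend on the choices made. Indeed, let $L^*$ be the result of one run, let $L\subseteq L^*$, and let $S\subseteq T$ be simulable from $(E,A_L)$. If $S\setminus L^*$ were nonempty, it would be simulable from $(E,A_{L^*})$, by appending the true $A_{S\cap L^*}$ to the output of $\kappa$. Hence no other run leaves $L^*$.

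Let $L_g$ be the exposed set of eavesdropper $g$, and put $Z_g=(E_g,A_{L_g})$. Define $\mathcal R^*$ as the set of nonnegative tuples satisfying
\begin{align}
\sum_{i\in S}R_i&\ge H(A_S|A_{S^c},B_k)&&\text{for all }S\subseteq\mathcal M\text{ and all }k,\label{e:sw}\\
\Delta_g&\le H(A_{I_g}|E_g,A_{L_g})&&\text{for all }g.\label{e:eq}
\end{align}

\begin{thm}\label{t:main}
Under Assumption \ref{a}, $\mathcal R=\mathcal R^*$. More precisely:
\begin{enumerate}
\item[(a)] Under Assumption \ref{a}, for all rates satisfying (\ref{e:sw}) and all $\epsilon>0$, there is an efficient code with $P_e^N\to0$ and $|J_i|\le N(R_i+\epsilon)$ for large $N$, such that for every $g$, (\ref{e:ind}) holds with $N'\ge N-\sqrt N$ and with $\tilde V_g-Z_g^N-A^{N'}$ a Markov chain.
\item[(b)] Without any assumption, for every efficient code, a randomized polynomial-size circuit computes $A_{L_g}^N$ from $V_g$ with error probability at most $mP_e^N+o(1)$. Moreover, $\mathcal R\subseteq\mathcal R^*$.
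\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:main}.
\end{IEEEproof}

The code spends its last few symbols on delivering one short key per encoder. Encoder $i$ sends an obfuscated program containing these symbols and its key. The program takes the programs of encoders $1,\dots,i-1$ as input, checks that they are well formed, and passes its own symbols to program $i-1$. Program $1$ thus sees all the sources, and tests their joint typicality with Bob's observation. If the test succeeds, the keys are passed back out.

Since iO hides only the difference between equivalent programs, we must rewrite all the unexposed programs at once, without changing their functions, so that even their source code hides the keys. We replace each short source block by a list of candidates that are equally plausible to Eve. The programs must then accept lists from one another. If they accepted arbitrary lists, someone holding the source code could tailor a list to match every candidate, and the argument would fail. We therefore admit only a fixed family of lists, chosen so that every combination produces few matches (Lemma \ref{l:lists}).

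In the model of \cite{GEP}, Alice observes $A$, Charlie observes $C$, only Alice's link is tapped, and Bob has no side information. There is just one set to test.

\begin{cor}\label{c:gep}
Under Assumption \ref{a}, $(R_A,R_C,\Delta)$ is achievable in this model, in the sense of Definition \ref{d:ach}, if and only if
\[
R_A\ge H(A|C),\qquad R_C\ge H(C|A),\qquad R_A+R_C\ge H(A,C)
\]
and $0\le\Delta\le\Delta^*$. Here $\Delta^*=0$ if $C$ is a stochastically degraded version of $E$ with respect to $A$, and $\Delta^*=H(A|E)$ otherwise.
\end{cor}

For an unbounded Eve one instead needs $\Delta\le I(A;C|U)-I(A;E|U)$ and $R_C\ge H(C|U)$ for a common $U-A-(C,E)$ \cite{VP}.

Theorem \ref{t:main} gives no guarantee for the last $N-N'$ symbols, and an eavesdropper who is handed them can decrypt. Some omission is needed in (a). A distinguisher holding all of $A^N$ can generate the untapped messages and a receiver's side information, and check that the decoder returns $A^N$. For a distribution of full support and $L_g\ne T_g$, a view generated from $Z_g^N$ fails this check with probability tending to one.

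The keys may be used to encrypt any efficient fixed-length code. They are generated independently of the first $N'$ symbols, so whatever equivocation that code has against an unbounded Eve is retained.

\section{Two Tapped Links with Side Information at Bob}\label{s:two}

Let $m=2$, $K=G=1$ and $T=I=\{1,2\}$. The exposed set is empty exactly when none of $\{1\}$, $\{2\}$ and $\{1,2\}$ is simulable from $E$.

The iteration in Definition \ref{d:exp} is already needed here. Let $A_1,A_2$ be independent fair bits. Let $B$ and $E$ be the outputs of binary symmetric channels with inputs $A_2$ and $A_1\oplus A_2$, respectively, and the same crossover probability in $(0,1/2)$. Only $\{1\}$ is simulable from $E$, but $\{2\}$ is simulable from $(E,A_1)$. Both sources are exposed.

In the next example Bob's advantage is joint. Let $A_1,A_2$ be independent and uniform on $\mathbb Z_3$, and put
\[
D=A_1-A_2,\qquad B=D+\Theta,\qquad E=(A_1+A_2,\tilde D).
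\]
Here $\Theta$ is independent noise with law $(2/3,1/6,1/6)$. Independently, $\tilde D$ equals $D$ with probability $2/5$ and is erased otherwise.

\begin{lem}
For this source:
\begin{enumerate}
\item[(a)] Every reliable code leaves an unbounded Eve equivocation rate zero.
\item[(b)] For $i=1,2$, and for $U$ the output of any channel applied to $A_{3-i}$, the pair $(B,U)$ is a stochastically degraded version of $(E,U)$ with respect to $A_i$.
\item[(c)] The exposed set is empty. Hence, under Assumption \ref{a}, $\Delta=H(A|E)=\frac35\log3$ is achievable at all rates satisfying (\ref{e:sw}).
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) If $D$ has law $P$, then $B$ has law $P/2+1/6\ge 2P/3$. In a direction $v$, the second derivatives of $-H(D)$ and $-H(B)$ are, up to a common positive factor,
\[
\sum_x\frac{v_x^2}{P(x)}\qquad\text{and}\qquad\sum_x\frac{v_x^2/4}{P(x)/2+1/6}\le\frac38\sum_x\frac{v_x^2}{P(x)}.
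\]
So $\frac25H(D)-H(B)$ is concave in $P$ and is minimized at the point masses. This gives $I(D;B)\le\frac25H(D)$ for every $P$. Therefore
\[
I(A;B|U)\le\tfrac25H(D|U)\le I(A;E|U)
\]
whenever $U-A-(B,E)$. The converse $\Delta\le\max_U[I(A;B|U)-I(A;E|U)]$ of \cite{PR,GEP}, applied to the merged encoder, proves (a).

(b) Take $i=1$ and condition on $U=u$. Let $\omega=e^{2\pi\sqrt{-1}/3}$ and $\xi=\mathbb E[\omega^{A_2}|U=u]$. The law of a variable $X$ on $\mathbb Z_3$ is determined by $\mathbb E\,\omega^X$, and every complex number of modulus at most $1/2$ occurs. Draw $\Theta'$ with $\mathbb E\,\omega^{\Theta'}=\bar\xi/(2\xi)$, or uniformly if $\xi=0$. Since $\mathbb E\,\omega^\Theta=1/2$, the variables $A_2+\Theta'$ and $-A_2+\Theta$ have the same law. So $A_1+A_2+\Theta'$ simulates $B$. For $i=2$, apply the same argument to $-B$.

(c) A channel cannot increase total variation distance. Two values of $A$ with the same sum give laws of $E$ at distance $2/5$ and laws of $B$ at distance $1/2$. Two values of $A_i$ give laws of $E$ at distance $2/5$ and laws of $(A_{3-i},B)$ at distance $1/2$. So no set is simulable.
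\end{IEEEproof}

By (b), neither encoder meets the non-degradedness condition of single-sender wiretap coding. This holds whether the other encoder stays silent, publishes its source, or publishes a symbolwise noisy version of it.

\section{Multiple Legitimate Receivers/Eavesdroppers}\label{s:multi}

For one encoder and several receivers, \cite{GEP} gives the region under Markov conditions, and notes that an auxiliary codebook suited to one receiver need not suit another. In the computational setting, Theorem \ref{t:main} shows that pairwise comparisons suffice.

\begin{cor}
Let $m=1$, with every eavesdropper tapping the link and interested in $A$. Under Assumption \ref{a}, a nonnegative tuple is achievable if and only if $R_A\ge\max_kH(A|B_k)$ and, for each $g$, $\Delta_g\le H(A|E_g)$, with $\Delta_g=0$ whenever some $B_k$ is a stochastically degraded version of $E_g$.
\end{cor}

For any $m$, one code can in fact be optimal against all eavesdroppers.

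\begin{thm}\label{t:univ}
Suppose that Assumption \ref{a} holds and that the probabilities $p_{AB_k}(a,b)$ are rational. Then the code in Theorem \ref{t:main}(a) can be chosen to depend only on these probabilities, the rates and $\epsilon$, and to satisfy the conclusion for every eavesdropper $(T,E)$ with a finite alphabet.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:univ}.
\end{IEEEproof}

The speed of convergence in (\ref{e:ind}) may depend on the eavesdropper.

\section{Conclusion}

Assuming iO, one-way permutations and NIWI proofs, we have characterized secure distributed lossless compression against efficient eavesdroppers who tap arbitrary sets of links. Apart from a vanishing fraction of the symbols, an eavesdropper can be held to what she obtains by repeatedly simulating the other terminals, and the Slepian-Wolf rates suffice. The result concerns feasibility: the obfuscations are nested, and the degree of the polynomial overhead in the security parameter grows with the number of encoders. We leave open the region for unbounded eavesdroppers, and the case of tapped helpers whose sources need not be recovered.

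\appendices
\section{Proof of Theorem \ref{t:main}}\label{a:main}

Call $(Z,Q)$ a \emph{protected pair} if no nonempty subset of $Q\subseteq\mathcal M$ is simulable from $Z$. By Definition \ref{d:exp}, $(Z_g,Q_g)$ is protected for $Q_g=T_g\setminus L_g$. The first four steps of the inner bound apply to any finite collection of protected pairs. We take the alphabet of $Z_g$ to be its support.

\subsection{Inner bound: the family of lists}

For $\gamma>0$ and an integer $t$, call $(a_1,\dots,a_m,y)\in\mathcal A^t\times\mathcal B_k^t$ \emph{$k$-typical} if its joint type is within $\gamma$ of $p_{AB_k}$ in $\ell_1$ distance. Call $z\in\mathcal Z_g^t$ \emph{typical} if its type is within $\gamma$ of $p_{Z_g}$. Let $p_{g,z}$ be the law of $A_{Q_g}^t$ given $Z_g^t=z$.

For each $g$ and each typical $z$ we will choose $\Omega$ \emph{tables}. A table $D$ has $M$ rows $D(\theta)\in\mathcal A_{Q_g}^t$, indexed by $\theta\in\mathbb Z_M$. Let $\mu_{g,z}$ be the law of a uniformly chosen row of a uniformly chosen table for $(g,z)$.

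A \emph{list for encoder $i$} is a map $F:\mathbb Z_M\to\mathcal A_i^t$ of one of two kinds. A \emph{proper} list is column $i$ of a table with $i\in Q_g$, and is specified by the name of that table. A \emph{trivial} list is a constant map, and is specified by its value. No other lists are allowed. Put $\eta=1/100$.

\begin{lem}\label{l:lists}
There are a rational $\gamma>0$, positive integers $t,\Omega,\Lambda$, a power of two $M\ge(2\Lambda)^8$, and tables with the following properties.
\begin{enumerate}
\item[(i)] For each $k$, $(A^t,B_k^t)$ is $k$-typical with probability at least $1-\eta$. For each $g$, $Z_g^t$ is typical with probability at least $1-\eta$.
\item[(ii)] $(1-\eta)\mu_{g,z}\le p_{g,z}$ pointwise, for all $g$ and typical $z$.
\item[(iii)] Let $F_1,\dots,F_m$ be lists for the respective encoders, with $F_i$ proper, and let $y\in\mathcal B_k^t$. At most $\Lambda$ values of $\theta_i$ extend to a tuple $(\theta_1,\dots,\theta_m)$ for which $(F_1(\theta_1),\dots,F_m(\theta_m),y)$ is $k$-typical.
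\end{enumerate}
\end{lem}
\begin{IEEEproof}
By compactness, choose $\gamma$ so that the two sides of (\ref{e:sim}), with $Z=Z_g$, are at $\ell_1$ distance at least $4\gamma$ for all $g$, all nonempty $S\subseteq Q_g$, and all $k$ and $\kappa$.

Fix such $g,S,k$, a typical $z$, and any $w\in(\mathcal A_{S^c}\times\mathcal B_k)^t$. Let $X$ be the $S$-part of a sample from $p_{g,z}$. The expected joint type of $(X,w)$ is within $\gamma$ of the left side of (\ref{e:sim}), where $\kappa$ is the conditional type of $w$ given $z$. It is thus at least $3\gamma$ from $p_{AB_k}$. If $(X,w)$ is $k$-typical, its type is at least $2\gamma$ from its expectation, so the frequency of some set of letters exceeds its mean by at least $\gamma$. Hoeffding's inequality gives, for large $t$,
\begin{equation}\label{e:ev}
\Pr\{(X,w)\text{ is $k$-typical}\}\le2^{|\mathcal A||\mathcal B_k|}e^{-2\gamma^2t}\le2^{-\gamma^2t}.
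\end{equation}

Let $0<p_*\le1/2$ be a lower bound on all positive values of $p_{A_{Q_g}|Z_g}$, and set $\Omega=\lceil p_*^{-2t}\rceil$. The number of ways to specify $(i,F_1,\dots,F_m,k,y)$ is at most $2^{ct}$, where $c$ depends on neither $t$ nor $M$. Fix an integer $\rho>c/\gamma^2$. Set $\Lambda=2m\rho$ and fix a power of two $M\ge(2\Lambda)^8$. Draw all rows of all tables independently, those for $(g,z)$ from $p_{g,z}$. We let $t\to\infty$.

Property (i) is the law of large numbers. For (ii), each point in the support of $p_{g,z}$ has expected count at least $p_*^{-t}\ge2^t$ among the $M\Omega$ rows. Its count exceeds $1+\eta$ times the mean with probability at most $\exp(-\eta^22^t/3)$. A union bound over $2^{O(t)}$ choices shows that (ii) holds with probability tending to one.

For (iii), fix a specification in which $F_i$ is a column of the table $D$, which belongs to $(g,z)$. Suppose that more than $\Lambda$ values of $\theta_i$ extend, and choose one extension for each. Join two such values if one occurs in the tuple chosen for the other. This graph has average degree at most $2(m-1)$. By Tur\'an's theorem it has an independent set of size at least $\Lambda/(2m-1)\ge\rho$. So there are tuples $\theta^1,\dots,\theta^\rho$, each giving a $k$-typical combination, such that $\theta_i^l$ occurs in no tuple other than $\theta^l$.

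Fix any $\rho$ tuples with this last property. There are at most $M^{m\rho}$ choices. Condition on all rows of all tables except $D(\theta_i^1),\dots,D(\theta_i^\rho)$. The $l$-th combination takes its coordinates in
\[
S_l=\{j:\ F_j\text{ is specified by }D\text{ and }\theta_j^l=\theta_i^l\}
\]
from the row $D(\theta_i^l)$, and its other coordinates are fixed. Here $i\in S_l\subseteq Q_g$. The $\rho$ typicality events are therefore conditionally independent, and (\ref{e:ev}) applies to each. Hence (iii) fails with probability at most $2^{ct}M^{m\rho}2^{-\gamma^2t\rho}$, which tends to zero.
\end{IEEEproof}

Fix these objects. They do not depend on $N$ and are part of the public description of the code.

\subsection{Inner bound: recovering a string from few matches}

Let $\lambda$ be large and even, and let $q=M^\ell$ be the least power of $M$ with $q\ge(m\lambda^2)^2$. Put $\nu=q\ell$ and $n=t\nu$. Regard $r\in\{0,1\}^{m\lambda^2}$ as the coefficient vector of a polynomial $f_r$ over $\mathbb F_q$, of degree less than $\sqrt q$. Write each of its $q$ values as $\ell$ digits in $\mathbb Z_M$. This gives digits $s_1(r),\dots,s_\nu(r)$.

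\begin{lem}\label{l:dec}
Given sets $Y_1,\dots,Y_\nu\subseteq\mathbb Z_M$ of size at most $\Lambda$, one can compute in deterministic polynomial time a collection containing every $r$ such that $s_b(r)\in Y_b$ for at least $15\nu/16$ indices $b$.
\end{lem}
\begin{IEEEproof}
At each evaluation point, keep the field elements having at most $\ell/8$ digits outside the corresponding sets. There are at most $2^\ell\Lambda^\ell M^{\ell/8}\le q^{1/4}$ of them. By Markov's inequality, the value of $f_r$ is kept at $q/2$ or more points.

Given $n_0$ distinct points of $\mathbb F_q^2$, the algorithm of \cite{GS} finds, in deterministic time polynomial in $n_0$ and $q$, all polynomials of degree at most $d$ that pass through more than $\sqrt{dn_0}$ of them. Here $\sqrt{dn_0}\le(q^{1/2}q^{5/4})^{1/2}=q^{7/8}<q/2$.
\end{IEEEproof}

Split $r$ into strings $r_{ij}\in\{0,1\}^\lambda$, for $i\in\mathcal M$ and $1\le j\le\lambda$. Write $\pi(r)=(\pi(r_{ij}))_{i,j}$ and $h_i(r)=(h(r_{ij}))_j$. For uniform $r$, replacing one hard-core bit at a time shows that
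\begin{equation}\label{e:hc}
(\pi(r),h_1(r),\dots,h_m(r))\approx\text{a uniform string}.
\end{equation}

\subsection{Inner bound: the nested programs}

Cut sequences of length $n$ into $\nu$ blocks of length $t$. A \emph{list vector} $\bF=(F_1,\dots,F_\nu)$ for an encoder has one list for each block. We identify a sequence $\ba\in\mathcal A_i^n$ with its vector of trivial lists.

For $\by\in\mathcal B_k^n$, say that $\Match(\bF_1,\dots,\bF_m;k,\by)$ holds if, in at least $31\nu/32$ blocks, some choice of one entry from each of the $m$ lists is $k$-typical with the block of $\by$. This predicate is \emph{monotone}: it remains true when a sequence $\ba$ is replaced by a list vector whose $b$-th list contains the $b$-th block of $\ba$ for every $b$.

A \emph{descriptor} for encoder $i$ has one of two forms, and each has a \emph{content} $(\ba,W)\in\mathcal A_i^n\times\{0,1\}^\lambda$.
\begin{itemize}
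\item A \emph{plain} descriptor is a pair $(\ba,W)$, and is its own content.
\item A \emph{locked} descriptor is $(\bF,\delta,u,v)$. Here $\bF$ is a list vector with at most $\nu/32$ trivial lists, $\delta\in\mathbb Z_M^\nu$, $u\in\{0,1\}^{m\lambda^2}$ and $v\in\{0,1\}^\lambda$. Its \emph{opening} is $r=\pi^{-1}(u)$, and its content is given by
\[
a_b=F_b(s_b(r)+\delta_b)\quad(1\le b\le\nu),\qquad W=v\oplus h_i(r).
\]
\end{itemize}

By induction on $i$, we define a circuit $C_i[\sigma]$ for each descriptor $\sigma$, and then \emph{packages} of level $i$. The input of $C_i[\sigma]$ is
\[
x=(\Pi_1,\dots,\Pi_{i-1};\ \bF_{i+1},\dots,\bF_m;\ k,\by),
\]
where $\Pi_j$ is a package of level $j$. The output is $\bot$ if $x$ is malformed or some $\Pi_j$ is invalid. For other inputs and a list vector $\bF$ for encoder $i$, put
\[
\Call_i(\bF,x)=\Pi_{i-1}(\Pi_1,\dots,\Pi_{i-2};\ \bF,\bF_{i+1},\dots,\bF_m;\ k,\by).
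\]
For $i=1$ this is the empty tuple. Whenever a call fails to return a tuple $(\ba_j,W_j)_{j<i}$, the circuit outputs $\bot$.

\emph{Plain circuit $C_i[\ba,W]$.} Compute $(\ba_j,W_j)_{j<i}=\Call_i(\ba,x)$. If $\Match(\ba_1,\dots,\ba_{i-1},\ba,\bF_{i+1},\dots,\bF_m;k,\by)$ holds, output this tuple followed by $(\ba,W)$. Otherwise output $\bot$.

\emph{Locked circuit $C_i[\bF,\delta,u,v]$.}
\begin{enumerate}
\item Compute $(\ba_j,W_j)_{j<i}=\Call_i(\bF,x)$.
\item If $F_b$ is trivial, let $Y_b=\emptyset$. Otherwise let $Y_b$ consist of all $\theta-\delta_b$ such that $F_b(\theta)$ is $k$-typical together with the $b$-th blocks of $\ba_1,\dots,\ba_{i-1},\by$ and some entries of the $b$-th lists of $\bF_{i+1},\dots,\bF_m$. By Lemma \ref{l:lists}(iii), $|Y_b|\le\Lambda$.
\item Apply Lemma \ref{l:dec} and look for a candidate $r$ with $\pi(r)=u$. If there is none, output $\bot$.
\item Compute the content $(\ba,W)$ from $r$, and output $C_i[\ba,W](x)$.
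\end{enumerate}

Pad all circuits of level $i$ to one size. A package of level $i$ consists of three circuits $O_1,O_2,O_3$ and a NIWI proof of the following NP statement: there are indices $l\ne l'$, descriptors $\sigma,\sigma'$ and coins such that $O_l=\mathcal O(C_i[\sigma])$ and $O_{l'}=\mathcal O(C_i[\sigma'])$, and either $\sigma=\sigma'$ or the two contents agree. In the second alternative, the witness includes the openings of the locked descriptors.

A package is \emph{valid} if its proof is accepted. It is evaluated by taking the bitwise majority of its three circuits. All strings have fixed lengths, and a malformed circuit is read as a constant.

Let $\Pack_i(\sigma)$ consist of three independent obfuscations of $C_i[\sigma]$ and a proof that uses indices $1,2$ and the first alternative. It is computed from $\sigma$ \emph{without} an opening. Each level has size polynomial in $\lambda$ and in the sizes of the earlier levels. As $m$ is fixed, all sizes and running times are polynomial in $\lambda$.

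\begin{lem}\label{l:equiv}
For each $i$ the following hold.
\begin{enumerate}
\item[(a)] Suppose that each $\Pi_j$, $j<i$, is valid and computes $C_j[\ba_j,W_j]$. Then $C_i[\ba_i,W_i](x)$ equals $(\ba_j,W_j)_{j\le i}$ if $\Match(\ba_1,\dots,\ba_i,\bF_{i+1},\dots,\bF_m;k,\by)$ holds, and equals $\bot$ otherwise.
\item[(b)] If $\sigma$ has content $(\ba,W)$, then $C_i[\sigma]$ and $C_i[\ba,W]$ agree on every input.
\item[(c)] Every valid package of level $i$ computes $C_i[\ba,W]$ for some $(\ba,W)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We use induction on $i$. Part (a) is the definition for $i=1$. For $i>1$ it follows by applying (a) at level $i-1$ to the call.

For (b), let $\sigma=(\bF,\delta,u,v)$ have opening $r$. Since $\pi$ is injective, the locked circuit outputs either $\bot$ or $C_i[\ba,W](x)$. It suffices to show that it finds $r$ whenever $C_i[\ba,W](x)\ne\bot$.

In that case the packages in $x$ are valid. By (c) at the lower levels, they compute plain circuits $C_j[\ba_j,W_j]$. By (a),
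\begin{equation}\label{e:match}
\Match(\ba_1,\dots,\ba_{i-1},\ba,\bF_{i+1},\dots,\bF_m;k,\by)
\end{equation}
holds. By monotonicity it also holds with $\bF$ in place of $\ba$. So Step 1 returns $(\ba_j,W_j)_{j<i}$, by (a) at level $i-1$, or trivially if $i=1$. If block $b$ is matched in (\ref{e:match}) and $F_b$ is proper, then $s_b(r)\in Y_b$. At most $\nu/32+\nu/32$ blocks are excluded, so Lemma \ref{l:dec} produces $r$.

For (c), soundness gives two circuits in the package that obfuscate circuits whose descriptors have the same content $(\ba,W)$. By (b) and the correctness of $\mathcal O$, both compute $C_i[\ba,W]$, and so does the majority.
\end{IEEEproof}

\begin{lem}\label{l:pack}
If $\sigma$ and $\sigma'$ have the same content, then $\Pack_i(\sigma)\approx\Pack_i(\sigma')$.
\end{lem}
\begin{IEEEproof}
Record the descriptors of the three circuits and the two indices used by the proof. Then
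\begin{align*}
(\sigma,\sigma,\sigma;12)&\approx(\sigma,\sigma,\sigma';12)\approx(\sigma,\sigma,\sigma';23)\approx(\sigma',\sigma,\sigma';23)\\
&\approx(\sigma',\sigma,\sigma';13)\approx(\sigma',\sigma',\sigma';13)\approx(\sigma',\sigma',\sigma';12).
\end{align*}
Steps 1, 3 and 5 change an obfuscation whose coins are not in the witness. They follow from iO and Lemma \ref{l:equiv}(b). Steps 2, 4 and 6 change only the witness. The reductions receive the descriptors and their openings as advice.
\end{IEEEproof}

This holds for every sequence of descriptor pairs and every polynomial-size distinguisher. So, for each polynomial size bound, the advantage is negligible uniformly over the pairs. We may therefore apply the lemma to random descriptors in the presence of correlated variables, by conditioning on all of them.

\subsection{Inner bound: secrecy of the keys}

\begin{lem}\label{l:key}
Let $W_i,W_i'$ be independent uniform $\lambda$-bit strings, independent of the sources, and let $\Pi_i=\Pack_i(A_i^n,W_i)$. For each protected pair $(Z,Q)=(Z_g,Q_g)$ in the collection,
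\[
(Z^n,\Pi_Q,W_Q)\approx(Z^n,\Pi_Q,W_Q').
\]
\end{lem}
\begin{IEEEproof}
We generate $A_Q^n$ in another way. Draw $Z^n$ and an independent uniform $r$. Treat the blocks independently, writing $z$ for the $b$-th block of $Z^n$.
\begin{itemize}
\item If $z$ is typical, then with probability $1-\eta$ choose a uniform table $D$ for $(g,z)$ and a uniform $\delta_b\in\mathbb Z_M$. Let the $b$-th block of $A_Q^n$ be $D(s_b(r)+\delta_b)$. For $i\in Q$, let $F_{i,b}$ be column $i$ of $D$.
\item Otherwise, draw the block from $(p_{g,z}-(1-\eta)\mu_{g,z})/\eta$ if $z$ is typical, and from $p_{g,z}$ if it is not. The former is a distribution by Lemma \ref{l:lists}(ii). Let $\delta_b=0$, and let $F_{i,b}$ be the trivial list holding encoder $i$'s part of the block.
\end{itemize}
In the first case the block has law $\mu_{g,z}$ for every $r$. Hence $(A_Q^n,Z^n)$ has the correct law. The lists and shifts were chosen without reference to $r$, so $(Z^n,\bF_Q,\delta)$ is independent of $r$.

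The blocks are trivial independently, each with probability at most $2\eta<1/32$. So at most $\nu/32$ are trivial, except with probability exponentially small in $\nu$. Outside this exceptional event,
\[
\sigma_i=(\bF_i,\ \delta,\ \pi(r),\ W_i\oplus h_i(r))
\]
is a locked descriptor with content $(A_i^n,W_i)$, for every $i\in Q$. By Lemma \ref{l:pack}, we may replace the $\Pi_i$ one at a time by $\Pack_i(\sigma_i)$. On the exceptional event we use a fixed string instead.

The new packages are computed efficiently from $\bF_Q$, $\delta$, $W_Q$, $\pi(r)$ and the $h_i(r)$. Since $r$ is independent of $(Z^n,\bF_Q,\delta,W_Q)$, (\ref{e:hc}) lets us replace the $h_i(r)$ by independent uniform strings. Call the resulting packages $\Pi_Q^*$. We have shown that
\[
(Z^n,\Pi_Q,W_Q)\approx(Z^n,\Pi_Q^*,W_Q),
\]
and on the right $W_Q$ is independent of $(Z^n,\Pi_Q^*)$. Dropping $W_Q$ gives $(Z^n,\Pi_Q)\approx(Z^n,\Pi_Q^*)$. These two relations imply the lemma.
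\end{IEEEproof}

\subsection{Inner bound: the code}

Take $\lambda=2\lceil N^\alpha\rceil$, with a rational $\alpha>0$ so small that $n$ and all package lengths are at most $\sqrt N$ for large $N$. Put $N'=N-n$.

We need efficient Slepian-Wolf encoders $\phi_i$ for the first $N'$ symbols, and a standard concatenation provides them. Cut the symbols into pieces of length $\lceil\log N\rceil$, sending any remainder uncompressed. Encoder $i$ draws a universal hash function of rate $R_i+\epsilon/2$, and sends its description and the hash of each piece. The receivers decode each piece by exhaustive search, in polynomial time. By (\ref{e:sw}) and the usual random binning argument, the expected fraction of wrong pieces tends to zero. Each encoder also sends a Reed-Solomon syndrome of its sequence of pieces, over a field of size polynomial in $N$. At rate at most $\epsilon/4$, this corrects a fixed positive fraction of the pieces. By Markov's inequality the error probability tends to zero.

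Encoder $i$ draws a key $W_i$ and forms $\Pi_i$ from its last $n$ symbols as in Lemma \ref{l:key}. It sends
\[
J_i=\big(\Pi_i,\ \phi_i(A_i^{N'})\oplus\mathrm{PRG}(W_i)\big),
\]
where PRG is a pseudorandom generator. This has at most $N(R_i+\epsilon)$ bits for large $N$.

Receiver $k$ evaluates $\Pi_m(\Pi_1,\dots,\Pi_{m-1};k,\by)$, where $\by$ consists of its last $n$ observations. By Lemma \ref{l:lists}(i), the true sequences satisfy $\Match$ with probability tending to one. By Lemma \ref{l:equiv}(a), the receiver then obtains all the keys and the last $n$ symbols of every source. It decrypts and decodes the rest.

Now fix $g$. The messages $J_i$, $i\in L_g$, are computed from $Z_g^N$ and independent coins. The first $N'$ symbols of all observations are independent of the last $n$ symbols, the keys and the packages. Lemma \ref{l:key} therefore lets us replace $\mathrm{PRG}(W_i)$ by $\mathrm{PRG}(W_i')$ for all $i\in Q_g$, even when the distinguisher holds $A^{N'}$. Pseudorandomness then lets us replace the second parts of these messages by uniform strings. Let $\tilde V_g$ be the resulting view. It satisfies (\ref{e:ind}) and is conditionally independent of $A^{N'}$ given $Z_g^N$. Hence
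\[
H(A_{I_g}^{N'}|\tilde V_g)\ge H(A_{I_g}^{N'}|Z_g^N)=N'H(A_{I_g}|Z_g).
\]
This proves (a) and $\mathcal R^*\subseteq\mathcal R$.

\subsection{Outer bound}

The inequalities (\ref{e:sw}) are the Slepian-Wolf converse, applied after fixing the coins.

Consider a step of Definition \ref{d:exp} that adds $S$ to $L$, using receiver $k$ and channel $\kappa$. Given the true $A_L^N$, Eve applies $\kappa$ symbolwise to $(E_g^N,A_L^N)$ and obtains $(\hat A_{S^c}^N,\hat B^N)$. By (\ref{e:sim}), $(A_S^N,\hat A_{S^c}^N,\hat B^N)$ has the law of $(A^N,B_k^N)$. She encodes $\hat A_{S^c}^N$ with fresh coins, and runs decoder $k$ on these messages, the tapped messages $J_S$, and $\hat B^N$. This experiment has the law of an honest execution, so it returns $A_S^N$ with probability at least $1-P_e^N$.

There are at most $m$ steps. If none fails on its true input, their composition returns $A_{L_g}^N$. The total error is thus at most $mP_e^N$. Rounding the channels to $N$ binary digits adds $o(1)$ and gives a polynomial-size circuit.

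Finally, take a code and $\tilde V_g$ as in Definition \ref{d:ach}. From a view, the above circuit yields an estimate $\hat Z^{N'}$ of $Z_g^{N'}$. For fixed $\beta>0$, test whether the joint type of $(A^{N'},\hat Z^{N'})$ is within $\beta$ of $p_{AZ_g}$. The test passes with probability tending to one on $V_g$, and hence on $\tilde V_g$. When it passes, $A_{I_g}^{N'}$ lies in a set determined by $\hat Z^{N'}$ of size at most $2^{N'(H(A_{I_g}|Z_g)+\beta')+o(N)}$, where $\beta'\to0$ as $\beta\to0$. By data processing,
\[
H(A_{I_g}^{N'}|\tilde V_g)\le H(A_{I_g}^{N'}|\hat Z^{N'})\le N'\big(H(A_{I_g}|Z_g)+\beta'\big)+o(N).
\]
Letting $N\to\infty$ and then $\beta,\epsilon\to0$ gives (\ref{e:eq}).

\section{Proof of Theorem \ref{t:univ}}\label{a:univ}

Call a protected pair $(Z',Q)$ \emph{rational} if $p_{Z'|A}$ has rational entries. We first show that every protected pair $(Z,Q)$ is dominated by a rational one. Round the entries of $p_{Z|A}$ down to rationals. Let $Z'$ follow the rounded entries and, with the remaining probability, reveal $A$ in a separate alphabet. Then $Z$ can be generated from $Z'$: keep ordinary symbols, and draw from the normalized rounding residue when $A$ is revealed. As the rounding becomes finer, $\Pr\{Z'\ne Z\}\to0$. A solution of (\ref{e:sim}) for $Z'$ would solve it for $Z$ up to $\ell_1$ error $2\Pr\{Z'\ne Z\}$. By compactness, $(Z',Q)$ is protected for sufficiently fine rounding.

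Since the $p_{AB_k}$ are rational, linear programming enumerates all rational protected pairs. For any initial segment of the enumeration, the objects of Lemma \ref{l:lists} exist. They can be found by exhaustive search, because (i)--(iii) are decidable. Given $\lambda$, every terminal runs this deterministic search on successively longer segments for $\lambda$ steps in total, writing the parameters in unary, and uses the last family completed.

The parameters and tables then have size at most $\lambda$. All sizes and running times in Appendix \ref{a:main} therefore remain bounded by one polynomial in $\lambda$. The proofs of Lemmas \ref{l:dec}--\ref{l:key} and of reliability use only the conclusions of Lemma \ref{l:lists} and these bounds, so they apply unchanged.

Now let $(T,E)$ be any eavesdropper, with exposed set $L$. Put $Z=(E,A_L)$ and $Q=T\setminus L$. A rational pair $(Z',Q)$ that dominates $(Z,Q)$ is included for all large $\lambda$, so Lemma \ref{l:key} holds for it. Generating $Z^n$ from $Z'^n$, to exponential precision, shows that the lemma holds for $(Z,Q)$. The analysis of the code then applies as before.

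\begin{thebibliography}{19}
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{GEP} D. G\"und\"uz, E. Erkip and H. V. Poor, ``Lossless compression with security constraints,'' in \emph{Proc. IEEE ISIT}, 2008, arXiv:0805.2995.
\bibitem{PR} V. Prabhakaran and K. Ramchandran, ``On secure distributed source coding,'' in \emph{Proc. IEEE ITW}, 2007.
\bibitem{VP} J. Villard and P. Piantanida, ``Secure multiterminal source coding with side information at the eavesdropper,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013, arXiv:1105.1658.
\bibitem{LK} W. Luh and D. Kundur, ``Separate enciphering of correlated messages for confidentiality in distributed networks,'' in \emph{Proc. IEEE GLOBECOM}, 2007.
\bibitem{SSA} S. Salimi, M. Salmasizadeh and M. R. Aref, ``Generalised secure distributed source coding with side information,'' \emph{IET Communications}, vol. 4, 2010.
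\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{IKLS} Y. Ishai, A. Korb, P. Lou and A. Sahai, ``Beyond the Csisz\'ar-K\"orner bound: Best-possible wiretap coding via obfuscation,'' in \emph{Proc. CRYPTO}, 2022, IACR ePrint 2022/343.
\bibitem{IJLSZ} Y. Ishai, A. Jain, P. Lou, A. Sahai and M. Zhandry, ``Computational wiretap coding from indistinguishability obfuscation,'' in \emph{Proc. CRYPTO}, 2023, IACR ePrint 2023/1270.
\bibitem{HIJKSY} S. Halevi, Y. Ishai, A. Jain, I. Komargodski, A. Sahai and E. Yogev, ``Non-interactive multiparty computation without correlated randomness,'' in \emph{Proc. ASIACRYPT}, 2017.
\bibitem{JS} A. Juels and M. Sudan, ``A fuzzy vault scheme,'' \emph{Designs, Codes and Cryptography}, vol. 38, 2006.
\bibitem{BGJS} S. Badrinarayanan, V. Goyal, A. Jain and A. Sahai, ``Verifiable functional encryption,'' in \emph{Proc. ASIACRYPT}, 2016.
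\bibitem{MW} U. Maurer and S. Wolf, ``Secret-key agreement over unauthenticated public channels, Part II: The simulatability condition,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. A. Levin and M. Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol. 28, 1999.
\bibitem{BGI} B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang, ``On the (im)possibility of obfuscating programs,'' \emph{J. ACM}, vol. 59, 2012.
\bibitem{JLS} A. Jain, H. Lin and A. Sahai, ``Indistinguishability obfuscation from well-founded assumptions,'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{GOS} J. Groth, R. Ostrovsky and A. Sahai, ``New techniques for noninteractive zero-knowledge,'' \emph{J. ACM}, vol. 59, 2012.
\bibitem{GL} O. Goldreich and L. A. Levin, ``A hard-core predicate for all one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
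\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\end{thebibliography}

\end{document}
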